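# Accuracy of Active Set-based Inexact Minorants for Stochastic Quadratic Programming with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study inexact minorants for two-stage stochastic quadratic programs that are built by solving $M$ second-stage problems and reusing their optimal active sets. The second stage is strictly convex, and its right-hand side and bounds are affine in $r$ random parameters whose density is bounded above and below on a cube. We assume that the reduced Hessian in the bounded variables exists and has condition number at most $\kappa>1$. When negative multipliers are truncated to zero, we show that the expected error of the minorant is $O(M^{-(2+\alpha)/r})$, where
$$\alpha=\frac4\pi\arctan\frac1{\sqrt\kappa}.$$
Once the data are normalized, the constant does not depend on the numbers of variables, constraints, or critical regions. The rate is optimal in the worst case, even if the active sets are selected with hindsight and each may be enlarged by a prescribed number of indices. In contrast, reusing dual solutions cannot improve on $M^{-2/r}$ whenever the right-hand side determines the parameters. The analysis rests on a sharp, dimension-free estimate for the mean-square continuity of the sensitivity matrix of a parametric quadratic program.

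## 1 Introduction

We consider the two-stage stochastic quadratic programming (2-SQP) problem of minimizing $f_0(x)+\mathbb E[h(x,\theta)]$ over $x\in\mathcal X$. The recourse function is the value of the quadratic programming (QP) problem
$$h(x,\theta):=\min\Big\{\tfrac12y^\top Qy+d^\top y\ \Big|\ Dy=\rho(x,\theta),\ \underline y(\theta)\le y\le\bar y(\theta)\Big\}.\tag{1}$$
Here, $\theta\in\Theta:=[0,1]^r$ collects the random parameters, and $\rho$ is affine in each argument. Any feasible solution of the dual of (1) yields an affine minorant of $h(\cdot,\theta)$. Inexact bundle algorithms use this fact to avoid solving (1) for every scenario.

Reusing stored dual solutions is a standard device; see [9] and [15] for linear recourse and [10] for quadratic recourse. Fadavi and Gangammanavar [4] compare this *dual-based* procedure with a *partition-based* procedure, which stores the optimal partition of the variables into active and inactive sets. A partition supplies a solution that is affine in the data, and they restore its dual feasibility with a primal-dual active set (PDAS) method. They study asymptotic convergence and report that partitions perform better on their larger test problem. Their work suggests a question that, to our knowledge, has not been addressed. *Does a stored partition give a higher order of accuracy than a stored dual solution, even when there are far too many partitions to collect?*

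Existing guarantees are of two kinds. The first controls the probability that the exact optimal partition of a new scenario has already been found [5, 13]. Such guarantees depend on how many critical regions carry the probability mass, and the number of regions can be exponential even for $r=1$ [6, 11]. The second kind avoids this number and uses only first-order continuity. In one parameter, $O(\epsilon^{-1/2})$ pieces give an $\epsilon$-approximate solution path, both for the Lasso [11] and for concavely parameterized problems [7]. The bound in [7] is tight for piecewise constant approximations. It corresponds to an error of order $\delta^2$ at distance $\delta$ from a solved problem.

Our analysis draws on regularity theory. The map $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$ [3, 16]; see [14] for the interaction of the positive and negative parts in this range. Gaining regularity from a bound on a condition number is the idea behind Meyers' estimate [12]. We obtain the exact gain from a pointwise inequality that is then integrated, in the spirit of Pichorides [18]. The number $\frac4\pi\arctan\kappa^{-1/2}$ also occurs as the optimal Hölder exponent for isotropic elliptic equations in the plane [17]. We do not use these results in the proofs.

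### 1.1 Contributions

This paper makes three contributions under assumptions (A1) and (A2) of §2, which include the bound $\kappa$ on the condition number.

Firstly, we show that the sensitivity matrix of (1) changes by $O(|v|^\alpha)$ in mean square when $\theta$ is shifted by $v$ (Theorem 2.2). This matrix is piecewise constant, but the estimate does not depend on the number of its jumps.

Secondly, we show that $M$ sampled partitions, with negative multipliers truncated, give an expected error $O(M^{-(2+\alpha)/r})$ (Theorem 3.2). For $r\le2$, suitably placed partitions attain this error at every scenario (Theorem 3.3). For $r=1$, this lowers the exponent $1/2$ of [7, 11] to $1/(2+\alpha)$, at the price of a conditioning assumption that those works do not need.

Finally, we construct instances that match both rates up to a constant factor (Theorem 3.4). The lower bound covers every repair that activates at most a prescribed number of new bounds.

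### 1.2 Organization

In Section 2, we describe the solutions recovered from a partition and establish the regularity estimate. In Section 3, we derive upper and lower bounds for the minorants. Section 4 concludes. The proofs omitted from the text are in Appendix A.

## 2 Solution Properties of Parametric QP Problems

We fix $x$ and drop it from the notation. The dual of (1) maximizes
$$g_D(\pi;\theta):=-\tfrac12y^\top Qy+\rho(\theta)^\top\lambda+\underline y(\theta)^\top\nu-\bar y(\theta)^\top\mu$$
over $\pi=(y,\lambda,\nu,\mu)$ with $D^\top\lambda+\nu-\mu-Qy=d$ and $\nu,\mu\ge0$. The multipliers of infinite bounds are zero, and the corresponding terms are omitted. Let $\mathsf B$ index the variables that have at least one finite bound. We make the following assumptions.

**(A1)** The matrix $Q$ is positive definite, and $D$ has full row rank (or is absent). The right-hand side and the finite bounds are affine in $\theta$, and $\underline y<\bar y$ in the interior of $\Theta$.

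**(A2)** For some $\kappa>1$, the eigenvalues of
$$G:=\big[Q^{-1}-Q^{-1}D^\top(DQ^{-1}D^\top)^{-1}DQ^{-1}\big]_{\mathsf{BB}}$$
lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

The matrix $G$ is positive definite exactly when the columns of $D$ outside $\mathsf B$ have full row rank. This holds, for instance, when every equality has a free slack with a quadratic penalty. It is also the condition under which every partition has a nonsingular reduced KKT system. In that case, (1) is feasible and $G^{-1}$ is the reduced Hessian in the bounded variables. After multiplying the objective by a constant, (A2) says that its condition number is at most $\kappa$. Bounds that are never active on $\Theta$ may be deleted before $G$ is formed.

Let $l(\theta)$ and $u(\theta)$ be the bounds on $z:=y_{\mathsf B}$. Let $b(\theta)$ be the optimal $z$ when all bounds are ignored, which is affine in $\theta$. We regard $\nu$, $\mu$, and $\eta:=\nu-\mu$ as vectors indexed by $\mathsf B$, padded with zeros when necessary. Eliminating $\lambda$ and the free variables reduces the KKT conditions to
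$$z=b(\theta)+G\eta,\qquad 0\le\nu\perp z-l(\theta)\ge0,\qquad 0\le\mu\perp u(\theta)-z\ge0.\tag{2}$$
We denote the solution by $w(\theta):=(z,\nu,\mu)$, where $\nu=\eta_+$ and $\mu=\eta_-$ are the positive and negative parts of $\eta$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\nabla$ for the Jacobian. We measure the size of the random perturbation by
$$\Lambda:=\max\{|\nabla b|,|\nabla l|,|\nabla u|\},$$
where infinite bounds contribute zero rows. Throughout, $\alpha:=\frac4\pi\arctan\kappa^{-1/2}\in(0,1)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend **only on $\kappa$ and $r$**.

### 2.1 Solution Recovery using Truncated Multipliers

Let $P=(\mathsf L,\mathsf U,\mathsf I)$ partition $\mathsf B$ into variables at a finite lower bound, variables at a finite upper bound, and inactive variables. We define $w^P(\theta)=(z^P,\nu^P,\mu^P)$ by the linear system
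$$z=b(\theta)+G(\nu-\mu),\quad z_{\mathsf L}=l_{\mathsf L}(\theta),\quad z_{\mathsf U}=u_{\mathsf U}(\theta),\quad \nu_{\mathsf U\cup\mathsf I}=0,\quad\mu_{\mathsf L\cup\mathsf I}=0.$$
This is the affine solution in Corollary 2.2 of [4]. The partition is *optimal* at $\theta$ if $w^P(\theta)$ satisfies (2). The set $R(P)$ of such $\theta\in\Theta$ is a polyhedron, called the critical region. We call an interior point of $\Theta$ *regular* if it is not on the boundary of any $R(P)$. Almost every point is regular.

The multipliers of $w^P(\theta)$ may be negative. We replace them by $\nu':=(\nu^P)_+$ and $\mu':=(\mu^P)_+$, and solve
$$Qy'+d-D^\top\lambda'=\nu'-\mu',\qquad Dy'=\rho(\theta).$$
The matrix of this system is the same for all partitions and scenarios. The result is dual feasible. We call it the *truncated solution* and denote its dual objective value by $h_P(\theta)\le h(\theta)$. If the partition is already dual feasible at $\theta$, truncation changes nothing.

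**Proposition 2.1.** *Under (A1) and (A2), the following hold.*

*(a) The map $w$ is well defined, continuous, and piecewise affine, with $|\nabla w|\le C\Lambda$. If $P$ is optimal at a regular point $\theta'$, then $w^P(\theta)=w(\theta')+\nabla w(\theta')(\theta-\theta')$ for all $\theta$.*

*(b) Every dual feasible $\pi'$ satisfies $h(\theta)-g_D(\pi';\theta)\ge\frac1{2\sqrt\kappa}|\nu'-\mu'-\eta(\theta)|^2$.*

*(c) Every partition satisfies $h(\theta)-h_P(\theta)\le2\sqrt\kappa\,|w^P(\theta)-w(\theta)|^2$.*

The error of a stored partition is therefore bounded by a squared Taylor remainder of $w$. To control it, we need some continuity of $\nabla w$.

### 2.2 Regularity of the Sensitivity Matrix

**Theorem 2.2.** *Under (A1) and (A2), every $v\in\mathbb R^r$ satisfies*
$$\int_{\Theta\cap(\Theta-v)}|\nabla w(\theta+v)-\nabla w(\theta)|^2\,d\theta\le C\Lambda^2|v|^\alpha.\tag{3}$$

For a fixed instance, the left-hand side is $O(|v|)$, but the constant in that elementary bound involves the total area of the boundaries of the critical regions. The constant in (3) does not.

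The proof has two ingredients. The first is a pair of operators that are nonnegative at a global minimum, and so can detect complementarity. We set
$$\sigma:=\frac\alpha2,\qquad\gamma:=\cos\pi\sigma=\frac{\kappa-1}{\kappa+1},\qquad S:=\sin\pi\sigma=\frac{2\sqrt\kappa}{\kappa+1}.$$
Fix a coordinate direction $e_j$ and a number $N>0$. For a compactly supported Lipschitz function $f$ on $\mathbb R^r$, define
$$T^\pm f(\theta):=\int_0^N\Big[\pm\partial_jf(\theta)+s^2\int_0^\infty e^{-st}\big(f(\theta\mp te_j)-f(\theta)\big)dt\Big]s^{\sigma-1}ds.$$
These operators act componentwise on vectors. We write $Tf:=(T^+f,T^-f)$.

**Lemma 2.3.** *(a) If a scalar $f$ is differentiable at a global minimizer $\theta$, then $T^\pm f(\theta)\ge0$.*

*(b) The operators $T^+$ and $T^-$ are Fourier multipliers with symbols $m(\xi_j)$ and $\overline{m(\xi_j)}$, where $|m(\xi_j)|\le C|\xi_j|^{1+\sigma}$.*

*(c) The function $\Delta:=-\operatorname{Re}(m^2)-\gamma|m|^2$ satisfies $0\le\Delta\le|m|^2$. Moreover, $\Delta(\xi_j)\ge cN^\alpha\xi_j^2$ whenever $|\xi_j|\ge2\sqrt\kappa N$.*

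*The constants do not depend on $N$.*

The second ingredient is a quadratic form that is nonnegative in each of the three states of a bounded variable. Let $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $H=I+\gamma J$. For $a,n,k\in\mathbb R^2$, define
$$\Psi(a,n,k):=a^\top Ha+(n-k)^\top H(n-k)-2S\,a^\top(n-k)+4\gamma\,n^\top JHk.$$

**Lemma 2.4.** *We have $\Psi(a,n,k)\ge0$ in each of the following cases: (i) $n,k\ge0$; (ii) $a,k\ge0$; (iii) $a\le0$ and $n\ge0$.*

These lemmas yield an interior version of Theorem 2.2. We prove it here, and extend it to the boundary in Appendix A.

**Lemma 2.5.** *Suppose that (A1) and (A2) hold on $[-3,3]^r$ in place of $\Theta$, and that $\Lambda\le1$. Then the integral of $|\nabla w(\theta+v)-\nabla w(\theta)|^2$ over $\{\theta\mid\theta,\theta+v\in[-1,1]^r\}$ is at most $C|v|^\alpha$.*

*Proof. Step 1: localization.* Fix a smooth, compactly supported map $\tau:\mathbb R^r\to[-2,2]^r$ that is the identity on $[-1,1]^r$. For a function $f$ on the cube, write $\tilde f:=f\circ\tau-f(0)$. By Proposition 2.1(a), $\tilde w$ has compact support, and its Lipschitz constant and $H^1$ norm are at most $C$. With $F:=G\tilde\eta$, we have $\tilde z=F+(\nabla b)\tau$.

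We next define a matrix $\Gamma(\theta)$ whose $i$th row is the slope of the relevant bound. If variable $i$ has one finite bound, $\Gamma_i$ is the gradient of that bound. Otherwise, we set
$$\Gamma_i:=(1-\chi_i)\nabla l_i+\chi_i\nabla u_i,\qquad\chi_i:=\frac{z_i-l_i}{u_i-l_i}\circ\tau\in[0,1].$$
The affine function $u_i-l_i$ is nonnegative on $[-3,3]^r$, so it is at least $|\nabla(u_i-l_i)|$ on $[-2,2]^r$. The quotient rule then gives
$$|\nabla\Gamma_i|\le|\nabla(\tilde z_i-\tilde l_i)|+|\nabla(\tilde u_i-\tilde l_i)|.$$
Summing squares over $i$ shows that the norm and the Lipschitz constant of $\Gamma$ are at most $C$. Define
$$a^\pm:=T^\pm\tilde z-\Gamma\,T^\pm\tau=T^\pm F+E^\pm,\qquad E^\pm:=(\nabla b-\Gamma)T^\pm\tau.$$
Since $\tau$ is smooth, Lemma 2.3(b) gives $\|E^\pm\|_{H^1}\le C$.

*Step 2: the pointwise inequality.* Let $\tilde w$ be differentiable at $\theta$, and consider the state of variable $i$ at $\tau(\theta)$. We apply Lemma 2.3(a) in each case.

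- If $l_i<z_i<u_i$, then $\theta$ minimizes both $\tilde\nu_i$ and $\tilde\mu_i$. Hence $T\tilde\nu_i\ge0$ and $T\tilde\mu_i\ge0$.
- If $z_i=l_i$, then $\theta$ minimizes both $\tilde z_i-\tilde l_i$ and $\tilde\mu_i$, and $\Gamma_i=\nabla l_i$. Hence $a_i=T(\tilde z_i-\tilde l_i)\ge0$ and $T\tilde\mu_i\ge0$.
- If $z_i=u_i$, then in the same way $a_i=T(\tilde z_i-\tilde u_i)\le0$ and $T\tilde\nu_i\ge0$.

By Lemma 2.4, $\Psi(a_i,T\tilde\nu_i,T\tilde\mu_i)\ge0$ almost everywhere.

*Step 3: integration.* We substitute $a=TF+E$, sum over $i$, and integrate over $\mathbb R^r$. The terms quadratic in $E$ contribute at most $C$. The terms linear in $E$ pair $E^\pm$ with $TF$ or $T\tilde\eta$. Since $|m(\xi_j)|\le C(1+|\xi|^2)$, Plancherel's theorem bounds them by $C\|E\|_{H^1}(\|F\|_{H^1}+\|\tilde\eta\|_{H^1})\le C$. Therefore,
$$\sum_i\int\Psi(TF_i,T\tilde\nu_i,T\tilde\mu_i)\,d\theta\ge-C.\tag{4}$$
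For real scalar functions $f$ and $g$, the unitary Fourier transform gives
$$\int(Tf)^\top Tg=2\int|m|^2\operatorname{Re}(\hat f\,\overline{\hat g}),\qquad\int(Tf)^\top J\,Tg=2\int\operatorname{Re}(m^2)\operatorname{Re}(\hat f\,\overline{\hat g}).$$
Let $\hat\eta,\hat\nu,\hat\mu,\hat w$ denote the transforms of $\tilde\eta,\tilde\nu,\tilde\mu,\tilde w$. We use the identities
$$\operatorname{Re}(m^2)=-\Delta-\gamma|m|^2,\qquad|\hat\eta|^2+4\operatorname{Re}\langle\hat\nu,\hat\mu\rangle=|\hat\nu+\hat\mu|^2.$$
They show that the left-hand side of (4) equals
$$2S\int|m|^2\Big[S\big(|G\hat\eta|^2+|\hat\eta|^2\big)-2\langle G\hat\eta,\hat\eta\rangle\Big]d\xi-2\gamma\int\Delta\Big[|G\hat\eta|^2+|\hat\nu+\hat\mu|^2\Big]d\xi.$$
Every eigenvalue $g$ of $G$ satisfies $g+1/g\le\sqrt\kappa+1/\sqrt\kappa=2/S$. The first bracket is therefore nonpositive, and (4) bounds the second integral by $C$.

The second bracket dominates $c(|\hat F|^2+|\hat\nu|^2+|\hat\mu|^2)$. Moreover, $\tilde z-F=(\nabla b)\tau$ and $\int\Delta|\hat\tau|^2\le C$. We conclude that $\int\Delta|\hat w|^2d\xi\le C$.

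*Step 4: Fourier tails.* By Lemma 2.3(c), for every $j$ and $N$,
$$\int_{|\xi_j|\ge2\sqrt\kappa N}\xi_j^2|\hat w|^2d\xi\le CN^{-\alpha}.$$
Splitting $\mathbb R^r$ according to the largest $|\xi_j|$ gives $\int_{|\xi|\ge N}|\xi|^2|\hat w|^2d\xi\le CN^{-\alpha}$ for every $N>0$. Summing over dyadic annuli, we obtain
$$\int|\nabla\tilde w(\theta+v)-\nabla\tilde w(\theta)|^2d\theta=\int|e^{\mathrm i\xi\cdot v}-1|^2|\xi|^2|\hat w|^2d\xi\le C\sum_{k\in\mathbb Z}\min\{1,4^k|v|^2\}\,2^{-k\alpha}\le C|v|^\alpha.$$
Since $\nabla\tilde w=\nabla w$ almost everywhere on $[-1,1]^r$, the result follows. □

## 3 Accuracy of Inexact Minorants for 2-SQP

An inexact procedure assigns a dual feasible solution $\pi'(\theta)$ to each scenario and averages the resulting affine functions of $x$. This gives a minorant of the expected recourse function. Its error at the current $x$ is the mean of $h(\theta)-g_D(\pi'(\theta);\theta)$. We now determine how this error depends on the number $M$ of stored objects.

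### 3.1 Dual-based Inexact Procedure

This procedure selects the best of $M$ stored dual solutions. The following elementary bound serves as our baseline.

**Proposition 3.1.** *Suppose that (A1) and (A2) hold and that $\nabla\rho$ has rank $r$. There is a $c_0>0$, depending on $Q$, $D$, and $\nabla\rho$, such that any dual feasible $\pi^1,\dots,\pi^M$ satisfy*
$$h(\theta)-\max_jg_D(\pi^j;\theta)\ge c_0M^{-2/r}$$
*on a subset of $\Theta$ of volume at least $1/2$.*

### 3.2 Partition-based Inexact Procedure

We solve (1) at $\theta^1,\dots,\theta^M$ and store optimal partitions $P_1,\dots,P_M$. For a new scenario, we select the best truncated solution. Its value is $h^M(\theta):=\max_jh_{P_j}(\theta)$.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold. Let $\theta,\theta^1,\dots,\theta^M$ be independent, with a common density that lies between $\underline p>0$ and $\bar p$ on $\Theta$. Then*
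$$\mathbb E\big[h(\theta)-h^M(\theta)\big]\le C\,\frac{\bar p^{\,2}}{\underline p}\,\Lambda^2\,(\underline pM)^{-(2+\alpha)/r}.$$

Thus, $O(\epsilon^{-r/(2+\alpha)})$ exact solves give a minorant with expected error $\epsilon$. In the setting of Proposition 3.1, the dual-based procedure needs $\Omega(\epsilon^{-r/2})$. The order $2+\alpha$ tends to $3$ as $\kappa\downarrow1$. It equals $8/3$ at $\kappa=3$, and it is about $2.39$ at $\kappa=10$ and $2.13$ at $\kappa=100$.

With one or two parameters, the average can be replaced by a maximum if we are free to place the points.

**Theorem 3.3.** *Suppose that (A1) and (A2) hold and that $r\le2$. For every $\epsilon>0$, there are $M\le C(1+\Lambda^2/\epsilon)^{r/(2+\alpha)}$ points whose optimal partitions satisfy $h(\theta)-h^M(\theta)\le\epsilon$ for all $\theta\in\Theta$.*

This theorem bounds the storage, and not the work needed to locate the points. We close this subsection with two remarks.

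*Remark 3.1.* Both theorems remain valid when the maximum is taken over additional dual feasible solutions. They therefore apply to the partition-based procedure of [4] once the truncated solutions are added to its argmax step. We do not claim them for the PDAS repair alone.

*Remark 3.2.* Theorem 3.2 concerns a first-stage decision that is fixed before the sample is drawn. Suppose instead that $x$ only translates the parameters, so that the recourse value is $h(\omega-Ax)$, with $\omega-Ax\in\Theta$ for all $x\in\mathcal X$. Suppose also that $\omega$ has a density bounded by $\bar p$. The error at every $x$ is then at most $\bar p\int_\Theta(h-h^M)$. Hence, $M$ partitions sampled uniformly from $\Theta$ serve all iterations, with an expected worst error of at most $C\bar p\Lambda^2M^{-(2+\alpha)/r}$.

### 3.3 Sharpness of the Exponent

One might hope to improve the rate by choosing the stored scenarios carefully or by using a better repair. The next result limits both possibilities. For a problem with only lower bounds, we call a dual feasible solution a *$K$-repair* of $P=(\mathsf L,\emptyset,\mathsf I)$ if at most $K$ indices outside $\mathsf L$ have a nonzero multiplier.

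The truncated solution is a $0$-repair. So is the solution obtained by reoptimizing exactly over all the stored active bounds. The Single-Swap and Aggressive-Dual rules of [4] activate at most one index per iteration. Any dual feasible solution that they reach within $K$ iterations is therefore a $K$-repair.

**Theorem 3.4.** *For all $\kappa>1$, $r\ge1$, $M\ge1$, and $K\ge0$, there is an instance that satisfies (A1) and (A2), has $\Lambda\le1$, has only lower bounds, and has at most $C(M^{(2+\alpha)/(2r)}+KM^{1/r})$ variables, with the following property. Let $P_1,\dots,P_M$ be optimal at arbitrary points $\theta^1,\dots,\theta^M\in\Theta$. Then, on a subset of $\Theta$ of volume at least $1/2$, every $K$-repair $\pi'$ of every $P_j$ satisfies*
$$h(\theta)-g_D(\pi';\theta)\ge c\,M^{-(2+\alpha)/r}.$$

For the uniform distribution, the worst-case expected error over instances with $\Lambda\le1$ is therefore of exact order $M^{-(2+\alpha)/r}$. The count in Theorem 3.3 is optimal as well. The exponent in Theorem 2.2 cannot be increased, since a larger one would improve Theorem 3.2. Finally, $\alpha\to0$ as $\kappa\to\infty$, so no size-independent exponent larger than $2/r$ is valid for all condition numbers.

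## 4 Conclusions

We quantified the advantage of storing an active set over storing a dual solution. When the reduced Hessian has condition number at most $\kappa$, a partition with truncated multipliers gives a mean error of order $2+\frac4\pi\arctan\kappa^{-1/2}$ in the distance between scenarios. This order holds uniformly in the size of the second stage and is attained in the worst case. Our results do not cover problems in which $G$ is singular. They also leave open the accuracy of repairs that activate many bounds at once or combine several stored partitions.

## A Omitted Proofs

*Proof of Proposition 2.1.* Let $(y,\lambda,\nu,\mu)$ solve the KKT conditions at $\theta$, and let $\pi'$ be dual feasible. The Lagrangian with the multipliers of $\pi'$ has Hessian $Q$, and it attains its minimum $g_D(\pi';\theta)$ at $y'$. Evaluating it at $y$ gives
$$h(\theta)-g_D(\pi';\theta)=\tfrac12(y'-y)^\top Q(y'-y)+(z-l)^\top\nu'+(u-z)^\top\mu'.\tag{5}$$
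With $\eta':=\nu'-\mu'$, we have $Q(y'-y)=\eta'-\eta+D^\top(\lambda'-\lambda)$. Minimizing over $\lambda'-\lambda$ gives
$$(y'-y)^\top Q(y'-y)\ge(\eta'-\eta)^\top G(\eta'-\eta),$$
with equality when $Dy'=\rho(\theta)$. This proves (b), and it shows that $\eta(\theta)$ is unique.

For (a), the partition defined by the signs of $\eta(\theta)$ is optimal at $\theta$. Hence, the finitely many closed polyhedra $R(P)$ cover $\Theta$, and $w=w^P$ on each of them. With $\mathsf A=\mathsf L\cup\mathsf U$, we have $G_{\mathsf{AA}}\eta^P_{\mathsf A}=(l_{\mathsf L},u_{\mathsf U})-b_{\mathsf A}$. The inverse of $G_{\mathsf{AA}}$ has spectral norm at most $\sqrt\kappa$, so $|\nabla w^P|\le C\Lambda$. A partition that is optimal at a regular point is optimal in a neighborhood of it, which gives the last claim.

For (c), let $\pi'$ be the truncated solution. Truncation does not increase the distance to a nonnegative vector, so $|\nu'-\nu|\le|\nu^P-\nu|$ and $|\mu'-\mu|\le|\mu^P-\mu|$. Complementarity and $z^P_{\mathsf L}=l_{\mathsf L}$ give
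$$(z-l)^\top\nu'=\sum_{i\in\mathsf L}(z_i-z_i^P)(\nu_i'-\nu_i)\le|z-z^P|\,|\nu^P-\nu|.$$
The same argument applies to $\mu'$. Therefore, (5) is at most $|z-z^P|^2+(\sqrt\kappa+\frac12)(|\nu^P-\nu|^2+|\mu^P-\mu|^2)$, which proves (c). □

*Proof of Lemma 2.3.* At a global minimizer, the derivative vanishes and all differences in the definition of $T^\pm$ are nonnegative. This proves (a).

We write $\xi$ for $\xi_j$. The bracket defining $T^+$ has symbol
$$\mathrm i\xi+\frac{s^2}{s+\mathrm i\xi}-s=\frac{(\mathrm i\xi)^2}{s+\mathrm i\xi},$$
and the bracket defining $T^-$ has the conjugate symbol. Hence $m=\mathrm i\xi(m_1+\mathrm im_2)$, where
$$m_1=\int_0^N\frac{\xi^2s^{\sigma-1}}{s^2+\xi^2}ds,\qquad m_2=\int_0^N\frac{\xi s^{\sigma}}{s^2+\xi^2}ds.$$
By symmetry, we may take $\xi>0$. As $N\to\infty$, these integrals increase to $\pi\xi^\sigma/(2\sin\frac{\pi\sigma}2)$ and $\pi\xi^\sigma/(2\cos\frac{\pi\sigma}2)$, respectively. This proves (b).

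Since $(1-\gamma)/(1+\gamma)=1/\kappa$, we have
$$\Delta=(1+\gamma)\,\xi^2\big(m_1^2/\kappa-m_2^2\big).$$
The ratio $m_2/m_1$ is the average of $s/\xi$ over $(0,N)$ with weight $s^{\sigma-1}/(s^2+\xi^2)$. It is therefore nondecreasing in $N$, and so it is at most its limit $\tan\frac{\pi\sigma}2=\kappa^{-1/2}$. Thus $\Delta\ge0$, and $\Delta\le|m|^2$ is immediate from the definition. If $\xi\ge2\sqrt\kappa N$, then $m_2/m_1\le N/\xi\le1/(2\sqrt\kappa)$ and $m_1\ge N^\sigma/(2\sigma)\ge N^\sigma$. Hence $\Delta\ge\frac3{4\kappa}N^\alpha\xi^2$. □

*Proof of Lemma 2.4.* The matrix $H$ is positive definite and commutes with $J$. Also, $S^2H^{-1}=I-\gamma J$ and $JH-\gamma H=S^2J$. In case (i), minimizing over $a\in\mathbb R^2$ gives
$$\Psi\ge2\gamma(n-k)^\top J(n-k)+4\gamma\,n^\top JHk=2\gamma\big(n^\top Jn+k^\top Jk\big)+4\gamma^2n^\top k\ge0.$$
In case (ii), we set $e=n-k$ and write
$$\Psi=a^\top Ha+e^\top He-2e^\top(Sa-2\gamma HJk)+4\gamma\,k^\top JHk.$$
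Minimizing over $e\in\mathbb R^2$ gives
$$\Psi\ge2\gamma\,a^\top Ja+4\gamma S\,a^\top Jk+4\gamma S^2k^\top Jk\ge0.$$
Case (iii) follows from (ii), because $\Psi(a,n,k)=\Psi(-a,k,n)$. □

*Proof of Theorem 2.2.* We may assume that $\Lambda>0$ and $|v|\le\sqrt r$. For dyadic $\delta\le1$, consider the points of $\Theta$ whose distance to the boundary lies in $[8\delta,16\delta)$. They can be covered by at most $C\delta^{1-r}$ cubes $\theta^0+\delta[-\frac12,\frac12]^r$ centered at such points.

The system (2) is positively homogeneous. Hence, $\theta\mapsto w(\theta^0+\delta\theta)/(\delta\Lambda)$ solves a system of the form (2) to which Lemma 2.5 applies. If $\delta\ge2|v|$, each cube therefore contributes at most $C\Lambda^2\delta^r(|v|/\delta)^\alpha$ to (3). Since $\alpha<1$, these cubes contribute at most
$$C\Lambda^2|v|^\alpha\sum_\delta\delta^{1-\alpha}\le C\Lambda^2|v|^\alpha$$
in total. The remaining points are within $32|v|$ of the boundary. By Proposition 2.1(a), they contribute at most $C\Lambda^2|v|\le C\Lambda^2|v|^\alpha$. □

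*Proof of Proposition 3.1.* Let $\bar\theta^j\in\mathbb R^r$ minimize $|\rho(\cdot)-Dy^j|$. By (5) and the rank assumption, there are $c',c''>0$ such that
$$h(\theta)-g_D(\pi^j;\theta)\ge c'|\rho(\theta)-Dy^j|^2\ge c''|\theta-\bar\theta^j|^2.$$
The cubes of side $(2M)^{-1/r}$ centered at the $\bar\theta^j$ have total volume $1/2$. Outside their union, every $|\theta-\bar\theta^j|$ is at least $\frac12(2M)^{-1/r}$. □

*Proof of Theorem 3.2.* Let $\mathcal R(\theta',v):=|w(\theta'+v)-w(\theta')-\nabla w(\theta')v|^2$. For fixed $v$ and almost every $\theta'$, the vector inside the norm equals $\int_0^1(\nabla w(\theta'+tv)-\nabla w(\theta'))v\,dt$. Jensen's inequality and Theorem 2.2 give
$$\int_{\Theta\cap(\Theta-v)}\mathcal R(\theta',v)\,d\theta'\le C\Lambda^2|v|^{2+\alpha}.$$
Almost surely, all the $\theta^j$ are regular. By Proposition 2.1, the error at $\theta$ is then at most $2\sqrt\kappa\,\mathcal R(\theta^j,\theta-\theta^j)$, where $\theta^j$ is the nearest stored point.

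A ball of radius $|v|\le\sqrt r$ centered in $\Theta$ contains a copy of $\Theta$ that is scaled by $|v|/\sqrt r$ and lies inside $\Theta$. The probability that $M-1$ given sample points all miss this ball is therefore at most $\exp(-c\underline p(M-1)|v|^r)\le C\exp(-c\underline pM|v|^r)$. Here we used $\underline p\le1$. Summing over the index of the nearest point gives
$$\mathbb E[h(\theta)-h^M(\theta)]\le CM\bar p^{\,2}\Lambda^2\int_{\mathbb R^r}|v|^{2+\alpha}e^{-c\underline pM|v|^r}dv=CM\bar p^{\,2}\Lambda^2(\underline pM)^{-1-(2+\alpha)/r}.\qquad\square$$

*Proof of Theorem 3.3.* We use the adaptive subdivision of Birman and Solomjak [1]. For a dyadic subcube $\mathcal Q\subseteq\Theta$ of side $\delta$, define
$$V(\mathcal Q):=\delta^{2-r+\sigma}\iint_{\mathcal Q\times\mathcal Q}\frac{|\nabla w(\theta)-\nabla w(\theta')|^2}{|\theta-\theta'|^{r+\sigma}}\,d\theta\,d\theta'.$$
We claim that some regular point of $\mathcal Q$ has an optimal partition $P$ with $\max_{\mathcal Q}|w-w^P|^2\le CV(\mathcal Q)$. By rescaling $\theta$, it suffices to consider $\delta=1$.

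Let $\bar w$ be the affine map with the same mean and the same mean Jacobian as $w$ on $\mathcal Q$. Then $\int_{\mathcal Q}|\nabla w-\nabla\bar w|^2\le CV(\mathcal Q)$. With Poincaré's inequality, this gives $\|w-\bar w\|^2_{H^{1+\sigma/2}(\mathcal Q)}\le CV(\mathcal Q)$. The space $H^s(\mathcal Q)$ embeds continuously in the continuous functions on $\mathcal Q$ when $s>r/2$ [8, §1.4.4]. Applying this to each component and summing squares gives $\max_{\mathcal Q}|w-\bar w|^2\le CV(\mathcal Q)$, with no dependence on the number of components. We now choose a regular point at which $|\nabla w-\nabla\bar w|^2\le CV(\mathcal Q)$. Proposition 2.1(a) proves the claim. By Proposition 2.1(c), this partition has error at most $C_1V(\mathcal Q)$ on $\mathcal Q$, for some $C_1=C_1(\kappa,r)$.

Starting from $\Theta$, we split a cube into $2^r$ equal cubes whenever $C_1V(\mathcal Q)>\epsilon$. By Theorem 2.2, the sum of $V$ over all dyadic cubes of side $\delta$ is at most
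$$C\Lambda^2\delta^{2-r+\sigma}\int_{|v|\le\sqrt r\delta}|v|^{\alpha-r-\sigma}dv=C\Lambda^2\delta^{2-r+\alpha}.$$
Hence, at most $\min\{\delta^{-r},C\Lambda^2\delta^{2-r+\alpha}/\epsilon\}$ cubes of side $\delta$ are split. Since $2-r+\alpha>0$, the process stops. Summing separately over $\delta$ above and below $(\epsilon/\Lambda^2)^{1/(2+\alpha)}$ bounds the number of splits by $C(\Lambda^2/\epsilon)^{r/(2+\alpha)}$. We store one partition for each final cube. □

*Proof of Theorem 3.4.* We first solve an absolute value equation on the circle explicitly. We then discretize it and convert it to a QP problem through the modulus transformation of [2]. In this proof, $\operatorname{abs}$ denotes the pointwise absolute value and $\|\cdot\|$ the $L^2$ norm.

*Step 1: a profile on the circle.* Set
$$\beta:=\frac{1-\alpha}2\in(0,\tfrac12),\qquad q:=\tan\frac{\pi\beta}2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\psi(\varphi):=\sin\varphi\,\Big|\cot\frac\varphi2\Big|^\beta.$$
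Since $\beta<1/2$, the periodic function $\psi$ has a square-integrable derivative. For the same reason, $\Phi(\zeta)=\big(\frac{1+\zeta}{1-\zeta}\big)^\beta$ belongs to the Hardy space of the disc with square-integrable boundary values. Using $\frac{1+e^{\mathrm i\varphi}}{1-e^{\mathrm i\varphi}}=\mathrm i\cot\frac\varphi2$, we obtain
$$\sin\varphi\;\Phi(e^{\mathrm i\varphi})=\cos\frac{\pi\beta}2\,\big(\psi+\mathrm iq\operatorname{abs}\psi\big).$$
The Fourier coefficients of the left-hand side vanish for $k\le-2$.

Let $\mathcal H$ be the operator with multiplier $\mathrm i\operatorname{sign}k$. It is real and skew-adjoint, and it has norm one. The real function $\psi-q\mathcal H\operatorname{abs}\psi$ has no Fourier modes with $k\le-2$, and hence none with $k\ge2$. It is also odd. Therefore, for a constant $a_0=a_0(\kappa)$,
$$\psi=q\mathcal H\operatorname{abs}\psi+a_0\sin\varphi.\tag{6}$$

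On pairs of square-integrable periodic functions, define $W(f_1,f_2):=q(\mathcal Hf_2,-\mathcal Hf_1)$. This operator is self-adjoint and has norm $q$. For $s\in[0,1]$ and $t=\arctan s$, put
$$Z(s):=\sqrt{1+s^2}\;\psi(\varphi-t)\,(1,-1),\qquad g(s):=a_0(\sin\varphi-s\cos\varphi)\,(1,-1).$$
Translating (6) by $t$ gives $Z(s)=W\operatorname{abs}Z(s)+g(s)$. Note that $g$ is affine in $s$.

*Step 2: the QP problem.* Let $\Pi$ be the orthogonal projection onto pairs of step functions on $n$ equal arcs. We identify its range with $\mathbb R^{2n}$ through the normalized indicator functions, and set $W_n:=\Pi W\Pi$. Since $q<1$, the equation
$$Z_n=W_n\operatorname{abs}Z_n+\Pi g(s)$$
has a unique solution $Z_n(s)$. It satisfies $Z_n-\Pi Z=\Pi W(\operatorname{abs}Z_n-\operatorname{abs}Z)$. Poincaré's inequality on each arc then gives
$$\|Z_n(s)-Z(s)\|\le\frac{\|\Pi Z(s)-Z(s)\|}{1-q}\le\frac Cn.\tag{7}$$

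Define $G:=(I+W_n)^{-1}(I-W_n)$ and $l(s):=(I+W_n)^{-1}\Pi g(s)$. The matrix $G$ is symmetric, with eigenvalues in $[\frac{1-q}{1+q},\frac{1+q}{1-q}]=[\kappa^{-1/2},\kappa^{1/2}]$. The equation for $Z_n$ rearranges to $(Z_n)_-=G(Z_n)_+-l(s)$. Consequently, the problem
$$\min\{\tfrac12y^\top G^{-1}y\mid y\ge l(s)\}$$
has optimal multiplier $\nu(s)=Z_n(s)_+$ and slack $Z_n(s)_-$. Our instance is the direct sum of $r$ copies of this problem, where copy $i$ has $s=\theta_i$. It satisfies (A1) and (A2), with $\Lambda\le C$.

*Step 3: the gap.* Let $\delta:=\frac12(2M)^{-1/r}$. Outside a set of volume at most $1/2$, the point $\theta$ differs from every $\theta^j$ by at least $\delta$ in some coordinate. Fix such a $\theta$, an index $j$, and a $K$-repair $\pi'$ of $P_j$. Let $s$ and $s'$ be the values of that coordinate in $\theta$ and $\theta^j$, and consider the corresponding copy. The angles $t=\arctan s$ and $t'=\arctan s'$ satisfy $\delta/2\le|t-t'|\le\pi/4$.

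Let $\mathcal A$ be the middle third of the arc between $t$ and $t'$. We work in the first component if $t<t'$, and in the second otherwise. The function $\psi$ is odd, and $\psi(\varphi)\ge c\varphi^{1-\beta}$ on $[0,\pi/4]$. Hence, for some $c_1=c_1(\kappa)>0$,
$$Z(s)\ge c_1\delta^{1-\beta}\quad\text{and}\quad Z(s')\le-c_1\delta^{1-\beta}\quad\text{on }\mathcal A.$$
Remove from $\mathcal A$ the at most $K$ arcs on which $\pi'$ has a nonzero multiplier outside $\mathsf L_j$. If $n\ge24\pi K/\delta$, the remaining set has length at least $\delta/12$.

At each remaining point, either $Z_n(s')\ge0$ or the slack at $s'$ is positive. In the latter case, the index is not in $\mathsf L_j$, and so $\nu'=0$. Thus, at least one of $Z_n(s')-Z(s')$ and $\nu'-Z(s)_+$ has magnitude at least $c_1\delta^{1-\beta}$ at that point. Since $1-\beta+\frac12=1+\frac\alpha2$, we obtain
$$\|\nu'-Z(s)_+\|+\|Z_n(s')-Z(s')\|\ge\frac{c_1}{\sqrt{12}}\,\delta^{1+\alpha/2}.$$
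We take $n=\lceil C_2(\delta^{-1-\alpha/2}+K/\delta)\rceil$, with $C_2=C_2(\kappa)$ sufficiently large. Then (7) gives $|\nu'-\nu(s)|\ge c\delta^{1+\alpha/2}$. By Proposition 2.1(b), the gap is at least $c\delta^{2+\alpha}\ge cM^{-(2+\alpha)/r}$.

The instance has $2nr$ variables, as required. Finally, multiplying the bounds by a constant makes $\Lambda\le1$ and changes the gap only by a constant factor. □

## References

[1] M. Š. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mathematics of the USSR-Sbornik, 2 (1967), pp. 295–317.

[2] W. M. G. van Bokhoven, *Piecewise-linear modelling and analysis*, PhD thesis, Eindhoven University of Technology, 1981.

[3] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, Journal of Functional Analysis, 97 (1991), pp. 351–360.

[4] N. Fadavi and H. Gangammanavar, *Active set-based inexact proximal bundle algorithm for stochastic quadratic programming*, Optimization Online, 2024.

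[5] A. Falsone, F. Bianchi, and M. Prandini, *MPR: A novel randomized algorithm for multi-parametric programming*, Automatica, 187 (2026), 112873.

[6] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, arXiv:0903.4817.

[7] J. Giesen, J. Müller, S. Laue, and S. Swiercy, *Approximating concavely parameterized optimization problems*, in Advances in Neural Information Processing Systems 25, 2012.

[8] P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, 1985.

[9] J. L. Higle and S. Sen, *Finite master programs in regularized stochastic decomposition*, Mathematical Programming, 67 (1994), pp. 143–168.

[10] J. Liu and S. Sen, *Asymptotic results of stochastic decomposition for two-stage stochastic quadratic programming*, SIAM Journal on Optimization, 30 (2020), pp. 823–852.

[11] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of the 29th International Conference on Machine Learning, 2012.

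[12] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Annali della Scuola Normale Superiore di Pisa, 17 (1963), pp. 189–206.

[13] S. Misra, L. Roald, and Y. Ng, *Learning for constrained optimization: Identifying optimal active constraint sets*, INFORMS Journal on Computing, 34 (2022), pp. 463–480.

[14] R. Musina and A. I. Nazarov, *A note on truncations in fractional Sobolev spaces*, arXiv:1701.04425.

[15] W. Oliveira, C. Sagastizábal, and S. Scheimberg, *Inexact bundle methods for two-stage stochastic programming*, SIAM Journal on Optimization, 21 (2011), pp. 517–544.

[16] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Commentationes Mathematicae Universitatis Carolinae, 33 (1992), pp. 57–66.

[17] L. C. Piccinini and S. Spagnolo, *On the Hölder continuity of solutions of second order elliptic equations in two variables*, Annali della Scuola Normale Superiore di Pisa, 26 (1972), pp. 391–402.

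[18] S. K. Pichorides, *On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov*, Studia Mathematica, 44 (1972), pp. 165–179.
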